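# On the Pictures That a Word of Signs Can Draw in the Unit Disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holz, Orland and Zee attribute the intricate spectrum of the random sign hopping matrix to the fact that its signs contain every possible text. We ask whether a text can be read in the spectrum itself. We first determine all locally uniform limits, in the unit disk, of characteristic polynomials of tridiagonal sign matrices. The only constraints are the obvious ones: integrality, parity, the value at the origin, and a congruence modulo 2. Within the disk, every closed set symmetric in both axes is a limit of finite spectra, and also of periodic spectra if it contains the origin. Within an annulus $0<\rho\le|z|\le R<1$, every closed symmetric set is exactly the essential spectrum of one infinite word. If the set is the closure of its interior, it is also exactly the almost sure spectrum of a stationary ergodic word. We do not control the spectra outside these windows.

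## I. A Question About a Non-Hermitian Matrix Model

Feinberg and Zee [1] introduced the hopping equation
$$\psi_{k+1}+r_{k-1}\psi_{k-1}=z\psi_k,\qquad r_k=\pm1. \tag{1}$$
On $N$ sites with open ends, it is the eigenvalue equation of the *sign matrix*
$$H=\begin{pmatrix}0&1&&\\ r_1&0&\ddots&\\ &\ddots&\ddots&1\\ &&r_{N-1}&0\end{pmatrix},\qquad \Delta_N(z)=\det(z-H).$$
On the whole line it defines a *sign operator* on $\ell^2(\mathbb Z)$. All these spectra are *symmetric*, meaning invariant under $z\mapsto-z$ and $z\mapsto\bar z$.

Holz, Orland and Zee [2] studied the random model through the spectral curves of periodic words. They remarked that a random sequence of signs contains every text, their own article included. This suggests a question. Is there a word whose *spectrum*, when plotted, shows a page of that article? More generally, which pictures can a single word draw?

Later work has mostly concerned the union of all the spectra. Chandler-Wilde, Chonchaiya and Lindner [3,4] showed that it contains the unit disk $\mathbb D=\{|z|<1\}$. Chandler-Wilde and Davies [5] showed that $\mathbb D$ lies in $\Sigma_\pi$, the closure of the union of the periodic spectra. Hagger [6] showed that eigenvalues of sign matrices are dense in $\Sigma_\pi$. Closest to our subject are the polynomials $p$ of [5,7,8], for which the preimage under $p$ of a periodic spectrum is again covered by periodic spectra.

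These results say which points can be reached. To draw a picture, one word must reach many prescribed points and avoid all the others. We know of no earlier result of that kind for this model.

Let $\mathcal A$ be the ring of integer power series that converge in $\mathbb D$. Let $u_N$ be $\Delta_N$ for the word with all $r_k=+1$, a Chebyshev polynomial.

**Theorem 1.** *A function $f$ is a locally uniform limit in $\mathbb D$ of characteristic polynomials of sign matrices if and only if*

1. *$f\in\mathcal A$;*
2. *$f$ is odd, or $f$ is even and $f(0)=\pm1$;*
3. *for every $m$ there is an $N$ with $f\equiv u_N$ modulo $(2,z^m)$.*

*Moreover, there is one sequence $r_1,r_2,\dots$ for which every such $f$ is a subsequential limit of $\Delta_N$.*

The recursion for $u_N$ is invertible, so $u_N$ is periodic modulo $(2,z^m)$ and returns to $u_0=1$. Hence every even $f\in1+2z^2\mathcal A$ is a limit. The theta series $1+2\sum_{n\ge1}z^{2n^2}$ is an example. The disk cannot be enlarged, because a sequence of integer polynomials converging uniformly on $\overline{\mathbb D}$ is eventually constant.

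Pictures can be drawn in other windows too. Let $t=z\Delta$, where $\Delta$ is $1$ or the characteristic polynomial of any sign matrix, and put
$$\Lambda=\{|t|<1\},\qquad \Lambda_R=\{|t|\le R\}\quad(0<R<1).$$
The choice $t=z$ gives the disk. Sets $A_n$ *converge in $\Lambda$* to a relatively closed set $F\subset\Lambda$ if every point of $F$ is a limit of points $a_n\in A_n$, and every compact subset of $\Lambda\setminus F$ misses $A_n$ for large $n$.

**Theorem 2.** *(a) A relatively closed set $F\subset\mathbb D$ is a limit in $\mathbb D$ of spectra of sign matrices if and only if it is symmetric. It is a limit of spectra of periodic sign operators if and only if it is symmetric and contains $0$.*

*(b) Every relatively closed symmetric set $F\subset\Lambda$ that contains the zeros of $t$ is a limit in $\Lambda$ of spectra of both kinds.*

By (b) and [6], the windows $\Lambda$ together form an open dense subset of $\Sigma_\pi$. With infinite words no approximation is needed.

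**Theorem 3.** *Let $0<\rho<R<1$ and $\Omega=\{\rho\le|t|\le R\}$. Let $F\subset\Omega$ be closed and symmetric.*

*(a) There is a sign operator $H$ with $\operatorname{spec}_{\rm ess}H\cap\Omega=F$.*

*(b) If $F$ is the closure of its interior, there is a stationary ergodic sequence of signs for which $\operatorname{spec}H\cap\Omega=F$ almost surely.*

## II. Basic Formalism

Write $r_k=s_ks_{k+1}$ with $s_k=\pm1$, and set
$$P_s=\begin{pmatrix}z&-s\\ s&0\end{pmatrix}.$$
Equation (1) says that $P_{s_k}$ takes $(\psi_k,s_{k-1}\psi_{k-1})^T$ to $(\psi_{k+1},s_k\psi_k)^T$. A *word* $s_1\dots s_N$ has the transfer matrix $W=P_{s_N}\cdots P_{s_1}$, of determinant $1$. We have $W_{11}=\Delta_N$. The periodic repetition of the word has spectrum $\{z:\operatorname{tr}W\in[-2,2]\}$, as in [2]. This set contains $0$, since at $z=0$ all solutions of (1) are bounded.

Let $e_+$ and $e_-$ be the matrix units in positions $12$ and $21$, and put
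$$h=\operatorname{diag}(1,-1),\quad E_\pm(x)=I+xe_\pm,\quad X=E_+(z),\quad J=e_--e_+,$$
$$M(f)=E_+(f)J=\begin{pmatrix}f&-1\\1&0\end{pmatrix}.$$
Thus $P_s=sX^sJ$.

Let $\mathcal S$ be the semigroup of all matrices $\pm W$, the empty word included. Let $\Gamma^*$ be the group generated by $X$ and $J$. The group $\Gamma$ generated by $\mathcal S$ consists of the products of an even number of factors $X^{\pm1},J^{\pm1}$. It has index at most two in $\Gamma^*$, so it is normal. It contains $E_\pm(2z)$.

Call a matrix of power series *checkered* if its diagonal entries are even and its other entries are odd. Since $JE_\pm(x)J^{-1}=E_\mp(-x)$, each $g\in\Gamma^*$ equals $g(0)\in\{\pm I,\pm J\}$ times a product of matrices $E_\pm(z)$ and their inverses. In particular $g(0)^{-1}g$ is checkered.

For infinite words we use [4, Theorem 2.1]. A *limit operator* of $H$ is an entrywise limit of translates of $H$ by amounts tending to $\pm\infty$. The theorem states that $z\in\operatorname{spec}_{\rm ess}H$, meaning that $H-z$ is not Fredholm, if and only if some limit operator has a nonzero bounded solution at $z$. It also states that $\operatorname{spec}H=\operatorname{spec}_{\rm ess}H$ when $H$ is one of its own limit operators.

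## III. Erasing a Word

Inside a window, the effect of a letter can be undone by writing more letters. We use the iteration from Shimizu's lemma [9]. It folds a word onto its mirror image, much as in the example of [3].

**Lemma 1.** *Under uniform convergence on $\Lambda_R$, the closure of the set of transfer matrices is a group. In particular $\mathcal S$ and $\Gamma$ have the same closure.*

*Proof.* Choose $W$ with $W_{11}=\Delta$, and put $B_0=JW$ and $B_{n+1}=B_nXB_n^{-1}$. The set $J\mathcal S$ consists of the products $\pm JX^{\pm1}J\cdots X^{\pm1}J$. It therefore contains all $B_n^{\pm1}$.

Let $(a_n,c_n)^T$ be the first column of $B_n$, and let $t_n=zc_n$. Then $t_0=t$ and
$$B_{n+1}=\begin{pmatrix}1-a_nt_n& za_n^2\\ -c_nt_n&1+a_nt_n\end{pmatrix},\qquad t_{n+1}=-t_n^2. \tag{2}$$
On $\Lambda_R$ we obtain $t_n\to0$, $c_n\to0$ and $a_n\to1$ uniformly, so $B_n\to X$.

The elements $J^{-1}B_n^{-s}$ of $\mathcal S$ therefore tend to $\pm P_s^{-1}$. If $W_n$ are the corresponding transfer matrices, then $W_nP_sW_n\to P_s^{-1}$. The closure is thus the closed group generated by $P_+$ and $P_-$. ∎

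## IV. Words Close to the Identity

In this section $t=z$ and $B_0=J$, so that $t_n=-z^{2^n}$ for $n\ge1$.

Fix $R<1$. For a real power series put $\|x\|=\sum|x_k|R^k$, and for a matrix take the sum of the norms of the entries. This norm is submultiplicative. If $\det(I+Z)=1$, then
$$\operatorname{tr}Z=-\det Z,\qquad \|(I+Z)^{-1}-I\|=\|Z\|,\qquad (I+Z)^{-1}=I-Z+O(\|Z\|^2). \tag{3}$$

Let $\mathcal K_m$ be the group of real checkered matrices of finite norm and determinant $1$ that are congruent to $I$ modulo $z^m$. It is normalized by $\Gamma^*$. A *monomial of degree $k$* is a matrix $z^ke_\pm$ with $k$ odd, or $z^kh$ with $k$ even.

We construct a small correction in the direction of each monomial. The use of commutators for such a purpose is familiar from the Solovay–Kitaev argument [10]. Here infinitely many directions must be controlled at once.

**Lemma 2.** *For every $\eta>0$ there is an $m$ with the following property. For each monomial $\xi$ of degree at least $m$, there are $\gamma_\xi\in\Gamma\cap\mathcal K_m$ and a number $c_\xi\ne0$ such that*
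$$\|\gamma_\xi-I-c_\xi\xi\|\le\eta\|c_\xi\xi\|,\qquad \sum_\xi\|c_\xi\xi\|\le\eta .$$

*Proof.* Take $m=2^n+1$. The symbols $o(\cdot)$ below refer to $n\to\infty$. By (2), $\|a_n-1\|\to0$, and the upper right entry of $B_{n+2}-X$ is $z(-2a_nt_n+a_n^2t_n^2)$. Its other entries are $t_n^2$ times polynomials of bounded norm. Hence
$$g_0:=B_{n+2}X^{-1}=I+2z^me_++o(R^m),\qquad g_0\in\Gamma\cap\mathcal K_m .$$

To raise the degree, let $B\in\Gamma^*$ have lower left entry $c$, and define
$$\Phi_B(g)=(X\tilde gX^{-1})\,\tilde g^{-2}\,(X^{-1}\tilde gX),\qquad \tilde g=B^{-1}gB.$$
This map preserves $\Gamma\cap\mathcal K_m$. We have
$$XZX^{-1}-2Z+X^{-1}ZX=-2z^2Z_{21}e_+,\qquad (B^{-1}e_+B)_{21}=-c^2.$$
So, for small $x$ and $Y$,
$$\Phi_B(I+xe_++Y)=I+\big(2z^2c^2x+\ell_B(Y)\big)e_++O\big((\|x\|+\|Y\|)^2\big), \tag{4}$$
where $\ell_B(Y)=-2z^2(B^{-1}YB)_{21}$. The constants depend only on $B$ and $R$.

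Fix $j$ such that $b=2^{j+1}$ satisfies $\theta:=2R^b\le\frac12$. For $B=B_j$ the multiplier $2z^2c^2$ is $2z^b$. Iterating (4) from $g_0$ gives elements $g_k=I+x_ke_++Y_k$ with $x_0=2z^m$ and
$$x_{k+1}=2z^bx_k+\ell_B(Y_k),\qquad \|Y_{k+1}\|\le C(\|x_k\|+\|Y_k\|)^2 .$$
Put
$$\mu_k=2z^m(2z^b)^k,\qquad \alpha_k=\frac{\|x_k-\mu_k\|}{\|\mu_k\|},\qquad \beta_k=\frac{\|Y_k\|}{\|\mu_k\|}.$$
As long as $\alpha_k,\beta_k\le1$, we have
$$\alpha_{k+1}\le\alpha_k+C'\beta_k,\qquad \beta_{k+1}\le C'R^m\theta^k ,$$
with $C'$ independent of $m$ and $k$. Since $\alpha_0=0$ and $\beta_0=o(1)$, induction gives $\sup_k(\alpha_k+\beta_k)=o(1)$.

This provides $\gamma_\xi$ for $\xi=z^{m+bk}e_+$. The map $\Phi_J$ has multiplier $2z^2$, so fewer than $b/2$ applications of it supply the other odd degrees. Conjugation by $J$ supplies the monomials in $e_-$. Finally, the map $g\mapsto (XgX^{-1})(X^{-1}g^{-1}X)$ has linear part $xe_-\mapsto2zxh$, which supplies the even degrees.

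Each $\gamma_\xi$ comes from some $g_k$ by a bounded number of fixed operations. The relative errors therefore remain uniformly $o(1)$, and $\sum\|c_\xi\xi\|=O(R^m)$. ∎

**Lemma 3.** *For every $\delta>0$ there is an $m$ such that each $g\in\mathcal K_m$ can be written $g=\gamma k$, with $\gamma\in\Gamma\cap\mathcal K_m$ and $\|k-I\|\le\delta$.*

*Proof.* We may assume that $\delta$ is small. Apply Lemma 2 with $\eta=\delta^2$.

First let $g=I+Z$ with $\|Z\|\le3\delta$. The traceless part of $Z$ is a sum $\sum a_\xi\xi$ with $\sum\|a_\xi\xi\|\le3\delta$. By (3), it differs from $Z$ by $O(\delta^2)$. Round $a_\xi/c_\xi$ towards zero and discard a tail. This gives integers $n_\xi$, finitely many of them nonzero, with
$$|n_\xi c_\xi|\le|a_\xi|,\qquad \sum\|(a_\xi-n_\xi c_\xi)\xi\|\le2\delta^2.$$

Write $\big(\prod\gamma_\xi^{-n_\xi}\big)g$ as a product of factors $I+Z_i$, each equal to $g$ or to some $\gamma_\xi^{\pm1}$. Then $\sum\|Z_i\|\le7\delta$, and (3) gives $\sum Z_i=O(\delta^2)$. The product is thus $I+O(\delta^2)$ with an absolute constant, so it lies within $\delta$ of $I$.

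A general $g\in\mathcal K_m$ is joined to $I$ by the continuous path $g(\lambda z)$, $0\le\lambda\le1$. So $g=g_1\cdots g_l$ with $g_i\in\mathcal K_m$ and $\|g_i-I\|\le\delta$. If $g_1\cdots g_i=\gamma k$ has the required form, then $\|kg_{i+1}-I\|\le3\delta$. Apply the first case to $kg_{i+1}$ and continue. ∎

## V. Limits of Characteristic Polynomials

Lemma 3 reduces approximation in the disk to matching finitely many Taylor coefficients. The next lemma, proved in the Appendix, does the matching.

**Lemma 4.** *(a) Let $c$ be an odd and $d$ an even polynomial over $\mathbb F_2$, with $d(0)=0$. Then $\Gamma$ contains an element congruent modulo $4$ to*
$$I+2\begin{pmatrix}d&c+zd\\ c&d\end{pmatrix}.$$

*(b) Every checkered matrix over $\mathbb Z[z]/(z^m)$ that has determinant $1$ and is congruent to $I$ modulo $4z$ is the reduction of an element of $\Gamma$.*

Let $\Gamma_4$ be the closure of the image of $\Gamma$ in the compact group $SL_2((\mathbb Z/4)[[z]])$.

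**Proposition 5.** *A matrix $g$ is a locally uniform limit in $\mathbb D$ of elements of $\mathcal S$ if and only if $g\in SL_2(\mathcal A)$, $g(0)\in\{\pm I,\pm J\}$, the matrix $g(0)^{-1}g$ is checkered, and $g \bmod 4$ lies in $\Gamma_4$.*

*Proof.* The conditions are necessary because each Taylor coefficient of a convergent sequence is eventually constant.

Conversely, fix $R$ and $\delta$, and take $m$ from Lemma 3. Choose $\gamma_1\in\Gamma$ with $\gamma_1\equiv g$ modulo $(4,z^m)$. Then $\gamma_1(0)=g(0)$, and Lemma 4(b) applies to $\gamma_1^{-1}g$. Hence $g\in\Gamma\mathcal K_m$.

By Lemma 3, $g=\gamma k$ with $\gamma\in\Gamma$ and $\|k-I\|\le\delta$. Thus $\|\gamma-g\|\le\delta\|g\|$. Lemma 1 lets us replace $\gamma$ by an element of $\mathcal S$. ∎

*Proof of Theorem 1.* Every $\Delta_N$ satisfies the three conditions, and they pass to limits. For the converse, the case $f=0$ follows from Lemma 1, since $(P_+^{-1})_{11}=0$. Assume $f\ne0$.

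*Step 1: a matrix modulo 4.* By condition 3 and compactness, some element of $\Gamma_4$ has a first row $(f_0,b_0)$ with $f_0\equiv f$ modulo $2$. The value at $0$ shows that $f_0$ has the parity of $f$ and $b_0$ has the opposite parity. After changing the sign of the matrix if necessary, $f\equiv f_0+2y$ modulo $4$, where $y(0)=0$ and $y$ has the parity of $f$.

By closure, $\Gamma_4$ contains the matrices of Lemma 4(a) also for power series $c,d$. Right multiplication by such a matrix adds $2(f_0d+b_0c)$ to $f_0$. If $f$ is even, take $c=0$ and $d=y/f_0$. If $f$ is odd, take $d=0$ and $c=y/b_0$. In each case the denominator is a unit. We obtain
$$\begin{pmatrix}f&b_1\\ c_1&d_1\end{pmatrix}\in\Gamma_4 .$$

*Step 2: a convergent lift.* Lift $b_1$ to a series with coefficients in $\{-1,0,1,2\}$. Add $4\sum\epsilon_kz^k$, where $k\ge1$ runs over the integers of the parity of $b_1$ and the $\epsilon_k$ are independent fair bits. At a fixed $z\ne0$ this sum has no atoms, and $f$ has countably many zeros. So almost surely the resulting series $b$ has no zero in common with $f$. The origin causes no trouble, since one of $f(0),b(0)$ is $\pm1$.

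By the Bézout property of holomorphic functions on $\mathbb D$, there are $c,d$ with $fd-bc=1$. By averaging we make them real, with $d$ of the parity of $f$ and $c$ of the parity of $b$. We may still replace $(c,d)$ by $(c+xf,d+xb)$, where $x$ is odd with coefficients in $[0,4)$.

If $f(0)=\pm1$, choose the coefficients of $x$ one at a time so that $c$ becomes integral and congruent to $c_1$ modulo $4$. Then $d=(1+bc)/f$ is integral and congruent to $d_1$. If $b(0)=\pm1$, exchange the roles of $c$ and $d$. The matrix $g=\left(\begin{smallmatrix}f&b\\ c&d\end{smallmatrix}\right)$ now satisfies the conditions of Proposition 5.

*Step 3: the sign.* One of $\pm g$ is a limit of transfer matrices, and by Lemma 1 these limits form a group. The group contains $P_+^{-1}P_-=-E_-(2z)$, so it contains $g$ or $E_-(2z)g$. Both have upper left entry $f$.

For the last assertion, let $g$ be a limit of transfer matrices and let $W$ belong to a word already written. Since $gW^{-1}$ is also such a limit, the word can be continued so that its transfer matrix is as close to $g$ as we please. Do this in turn for a countable dense set of matrices $g$, each taken infinitely often and with increasing accuracy. ∎

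## VI. Words and Pictures

We next show that, in any window, a long word can imitate a single letter at a different energy.

**Lemma 6.** *Given $t$, of degree $d$, and $R<1$, there is a $j\ge1$ such that $\omega=16^dzt^{2j}$ has the following property. For every $x\in\mathbb Z[z^2]$, the matrix $M(z+\omega x)$ is a uniform limit on $\Lambda_R$ of elements of $\mathcal S$.*

*Proof.* Let $G$ be the closure of $\mathcal S$ on $\Lambda_R$. By Lemma 1 it is a group normalized by $J$. Let $\mathcal I$ be the additive group of those $q\in\mathbb Z[z^2]$ with $E_+(zq)\in G$.

Fix $k\ge1$. By Proposition 5, $E_+(4z^{2k+1})$ is a limit in $\mathbb D$ of elements of $\Gamma$ equal to $I$ at $0$. These have the form $w_n(E_+(z),E_-(z))$, with $w_n$ in the free group on two letters. For independent variables $x,y$,
$$w_n(E_+(x),E_-(y))=\begin{pmatrix}p_{11}(xy)&x\,p_{12}(xy)\\ y\,p_{21}(xy)&p_{22}(xy)\end{pmatrix},$$
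where the $p_{il}$ are polynomials depending on $n$. The case $x=y=z$ determines their limits in $\mathbb D$. Therefore
$$w_n(E_+(x),E_-(y))\to E_+\big(4x(xy)^k\big)\quad\text{locally uniformly on }\{|xy|<1\}. \tag{5}$$

Let $B=JW$ be as in Lemma 1, with first column $(a,\Delta)^T$. Then
$$BX^{-1}B^{-1}=E_+(a/\Delta)\,E_-(z\Delta^2)\,E_+(-a/\Delta).$$
The matrices $E_+(\cdot)$ commute with each other. So (5) shows that $w_n(X,BX^{-1}B^{-1})\to E_+(4zt^{2k})$ in $\Lambda$ away from the zeros of $\Delta$. By the maximum principle the convergence holds throughout $\Lambda$. These elements lie in $\Gamma$, because $BX^{-1}B^{-1}$ and $E_-(z)$ have the same class in $\Gamma^*/\Gamma$. Thus $4t^{2k}\in\mathcal I$.

Now apply (5) with $k=1$, $x=2z$ and $y=zq$. It shows that if $q\in\mathcal I$ and $|2z^2q|<1$ on $\Lambda_R$, then $16z^2q\in\mathcal I$. For large $j$ it follows that
$$4(16z^2)^it^{2k}\in\mathcal I\qquad(0\le i<d,\ k\ge j).$$
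Since $t^2$ is monic of degree $d$ in $z^2$, we get $16^dt^{2j}\mathbb Z[z^2]\subset\mathcal I$. Finally, $M(z+\omega x)=E_+(\omega x)P_+$. ∎

*Proof of Theorem 2.* We begin with (b). Fix $R$ and a nonzero $\pi\in\mathbb Z[z^2]$. Choose $W_n\in\mathcal S$ whose entries are within $1$ of those of $M(z+n\omega\pi)$ on $\Lambda_R$. Both $(W_n)_{11}/n$ and $\operatorname{tr}W_n/n$ tend uniformly to $\omega\pi$.

By Hurwitz's theorem, the finite and the periodic spectra of these words converge in $\{|t|<R\}$ to the zero set of $t\pi$ there. Every finite symmetric set can be approximated by the zero set of such a $\pi$. Approximating $F\cap\Lambda_R$ in this way, letting $R\to1$, and taking a diagonal sequence proves (b).

In (a), necessity is clear, and the periodic case is contained in (b). For the finite case it suffices to treat a finite symmetric set $Y\subset\mathbb D\setminus\{0\}$, since every $F$ is a limit of such sets.

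We use a classical rounding device for integer power series (compare [11]). Let $\pi$ be a real even polynomial with zero set $Y$ and $\pi(0)=1$. Choose $y_k\in[0,2)$ one at a time so that all the nonconstant coefficients of
$$f=\pi\exp\sum_{k\ge1}y_kz^{2k}$$
are even integers. Then $f$ is a limit of characteristic polynomials by Theorem 1. Its zero set is $Y$, and Hurwitz's theorem finishes the proof. ∎

## VII. Infinite Words with a Prescribed Spectrum

We now prove Theorem 3. From finitely many words we shall build, for each $a\in\Omega$, an infinite word whose only bounded solutions in $\Omega$ occur at $\pm a$ and $\pm\bar a$. The covering argument resembles the construction of blenders [12].

### Remainders

Choose $0<\rho'<\rho$ and $R<R'<1$, and let $\Omega'=\{\rho'<|t|<R'\}$. Write $|\cdot|_\infty$ for the supremum over $\Omega'$. Take $\omega$ from Lemma 6 for $\Lambda_{R'}$. It is bounded away from $0$ on $\Omega'$. For $a\in\Omega$ put
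$$\pi_a=(z^2-a^2)(z^2-\bar a^2).$$

Let $g$ be odd and holomorphic near the zeros of $\pi_a$, with $g(\bar z)=\overline{g(z)}$. There is a unique real polynomial $\langle g\rangle_a=p+qz^2$ such that
$$g\equiv\omega\langle g\rangle_a \pmod{\pi_a}.$$
By Cauchy's formula it depends continuously on $a$ and $g$, also where zeros of $\pi_a$ merge. If $g$ is bounded and holomorphic on $\Omega'$, Cauchy's estimates give
$$|p|+|q|\le C|g|_\infty,\qquad\text{and}\qquad |g|\le C|g|_\infty|\pi_a|\ \text{ on }\Omega\ \text{ if }\langle g\rangle_a=0, \tag{6}$$
with $C$ independent of $a$.

**Lemma 7.** *There is a constant $C_1$ with the following property. Let $a\in\Omega$, and let $v$ be a real polynomial of degree at most two in $z^2$. Then there are $x\in\mathbb Z[z^2]$ with $|\omega(x-v)|_\infty\le C_1$ and with $\langle\omega(x-v)\rangle_a$ arbitrarily small.*

*Proof.* We may assume that the coefficients of $v$ lie in $[0,1)$. Consider multiplication by $t^2$ on the plane $\mathbb R[z^2]/(\pi_a)$, with basis $1,z^2$. Its eigenvalues have modulus in $[\rho^2,R^2]$. So its powers tend to zero, and its inverse is bounded uniformly in $a$.

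Let $v_0$ be the class of $v$. Let $x_k$ be obtained from $v_k$ by rounding down both coefficients, and let $v_{k+1}=t^{-2}(v_k-x_k)$. The $v_k$ and $x_k$ are uniformly bounded. The polynomial $x=\sum_{k<n}x_kt^{2k}$ is therefore uniformly bounded on $\Omega'$, and $v-x\equiv t^{2n}v_n\to0$. ∎

### Syllables

Matrices act on ratios $y$ of the two components of a vector by Möbius maps, so that $M(f)\cdot y=f-1/y$. Let $\mathcal C$ be the cone of vectors with $|y|\ge1$, including $y=\infty$. Call a matrix *expanding* if it maps $\mathcal C$ into itself and at least doubles the maximum norm of each vector in $\mathcal C$.

Let $f\in z+\omega\mathbb Z[z^2]$. A *syllable of value $f$* is a word with a matrix $S\in\mathcal S$ such that $S(0)=J$ and
$$|S\cdot y-f|\le2\qquad(z\in\Omega',\ |y|\ge1). \tag{7}$$
If $|f|\ge5$ on $\Omega'$, we also require $S$ to be expanding there, and we call the syllable *ordinary*. By Lemma 6, there are syllables of value $f$ arbitrarily close to $M(f)$. Since $S(0)=J$, the actions of $S^{\pm1}$ preserve odd real functions.

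An ordinary syllable maps the disk $\{|y|\ge1\}$ into $\{|y|\ge3\}$. By the Schwarz–Pick lemma, a composition of $n$ ordinary syllables shrinks this disk exponentially in $n$, uniformly in $z$.

Let $K$ be a large integer, and fix an ordinary syllable $S_*$ of value $f_*=z+K\omega$. Its repelling fixed point $y_*=\lim S_*^{-n}\cdot0$ is odd, real and holomorphic on $\Omega'$, with $|y_*|\le1$. Put
$$Q=\{p+qz^2:\ p,q\in[-1,1]\},\qquad y_v=f_*+\omega v\quad(v\in Q).$$
For large $K$ we have $|y_v|\ge2$ on $\Omega'$.

**Lemma 8.** *There is a constant $C_2$ such that, for every large $K$, some finite set of syllables has the following properties.*

*(a) For each $a\in\Omega$ and $v\in Q$, it contains an ordinary syllable $S$ with $S\cdot y_{v'}\equiv y_v \pmod{\pi_a}$ for some $v'\in Q$.*

*(b) For each $a\in\Omega$, it contains a syllable $T$ with $T\cdot y_{v'}\equiv y_* \pmod{\pi_a}$ for some $v'\in Q$, whose value $f$ satisfies $|f-K\omega\pi_a|_\infty<C_2$.*

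*Proof.* For (a), apply Lemma 7 to $K+v+\langle1/f_*\rangle_a$. This gives $f=z+\omega x$ such that $f-y_v$ is arbitrarily close to $1/f_*$ modulo $\pi_a$. Also $|f-f_*|_\infty<C_2$, with $C_2$ independent of $K$, $a$ and $v$. For large $K$, syllables of value $f$ are therefore ordinary.

The function $M(f)^{-1}\cdot y_v=1/(f-y_v)$ is holomorphic near the zeros of $\pi_a$, and is as close as we please to $f_*$ modulo $\pi_a$. So for a syllable $S$ close enough to $M(f)$, the remainder
$$v'=\langle S^{-1}\cdot y_v-f_*\rangle_a$$
is defined and lies in the interior of $Q$. This gives the required congruence. For fixed $S$ the condition is open in $(a,v)$. By compactness of $\Omega\times Q$, finitely many syllables suffice.

For (b), apply Lemma 7 to $K\pi_a+\langle y_*+1/f_*-z\rangle_a$. Then repeat the argument with $y_*$ in place of $y_v$. The bound on $f$ is also an open condition in $a$. ∎

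Fix $K$ so large that, in addition, $K|\omega|\ge C(C_2+3)+1$ on $\Omega$.

### One eigenvalue and its mirror images

Given $a\in\Omega$, apply Lemma 8(b) once and then Lemma 8(a) repeatedly. We obtain a syllable $T_a$, which we call a *junction*, ordinary syllables $S_1^a,S_2^a,\dots$, and $v_n\in Q$ such that
$$T_aS_1^a\cdots S_n^a\cdot y_{v_n}\equiv y_*\pmod{\pi_a}.$$
The left side converges uniformly on $\Omega'$ to a function $Y_a$, and $Y_a\equiv y_*$ modulo $\pi_a$. By (7),
$$|Y_a-y_*-K\omega\pi_a|_\infty\le C_2+3.$$
Hence (6) and the choice of $K$ give
$$Y_a(a)=y_*(a),\qquad |Y_a-y_*|\ge|\pi_a|\ \text{ on }\Omega. \tag{8}$$

A *text* is a doubly infinite string of our finitely many syllables, listed in the order in which they act. It defines a sign operator, whose limit operators come from limits of translates of the text.

Suppose that, at some $z$, a text can be cut into finite expanding pieces. Nested images of $\mathcal C$ give a solution that tends to $0$ at the cuts far to the left and to $\infty$ at the cuts far to the right. The Wronskian is constant, so any bounded solution is a multiple of this one. Therefore:

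(∗) *A text that can be cut into finite expanding pieces has no nonzero bounded solution.*

Now consider the text
$$\mathcal T_a=\dots,S_2^a,S_1^a,T_a,S_*,S_*,\dots$$
The solution decaying to the left has ratio $Y_a$ after the junction. By the same Wronskian argument, a nonzero bounded solution exists exactly when $Y_a(z)=y_*(z)$. By (8), this happens at $z=a$, and nowhere in $\Omega$ outside $\{\pm a,\pm\bar a\}$.

If texts $\mathcal T_{a_i}$ converge syllable by syllable and $a_i\to a$, then $Y_{a_i}$ converges uniformly to the corresponding ratio for the limit text. The inequality in (8) passes to the limit. Since $F$ is closed and symmetric, we obtain:

(∗∗) *A limit of texts $\mathcal T_{a_i}$ with $a_i\in F$ has no nonzero bounded solution at any $z\in\Omega\setminus F$.*

### Proof of Theorem 3

If $F$ is empty, repeat $S_*$ periodically, with a uniformly random shift in (b).

Otherwise, let $a_1,a_2,\dots$ list each point of a countable dense subset of $F$ infinitely often. For integers $n_k\ge k$, form the blocks
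$$D_k=S_{n_k}^{a_k},\dots,S_1^{a_k},T_{a_k},\underbrace{S_*,\dots,S_*}_{n_k}.$$

(a) Take the text $\dots,S_*,S_*,D_1,D_2,\dots$. Each $\mathcal T_{a_k}$ is one of its limits. The essential spectrum is closed, so it contains $F$. Every limit either consists of ordinary syllables or is a translate of a limit of texts $\mathcal T_{a_k}$. By (∗) and (∗∗), the essential spectrum misses $\Omega\setminus F$.

(b) Choose the $a_k$ in the interior of $F$. By (8), $Y_{a_k}$ stays away from $y_*$ on the compact set $\Omega\setminus\operatorname{int}F$.

For large $n_k$, the part of $D_k$ up to and including the junction sends $\mathcal C$ to ratios close to $Y_{a_k}$. It shrinks norms by at most a fixed factor. The final $n_k$ copies of $S_*$ return these vectors to $\mathcal C$ and stretch them by an arbitrarily large factor. So we can choose $n_k$ such that $D_k$ is expanding on $\Omega\setminus\operatorname{int}F$.

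Concatenate independent blocks, taking $D_k$ with probability $p_k>0$, where the $p_k$ make the mean number of letters finite. The stationary version of this process is a tower over a Bernoulli shift, and so is ergodic. The signs $r_k$ form a factor of it. By recurrence, $H$ is almost surely one of its own limit operators, so its spectrum equals its essential spectrum. Almost surely every block occurs, so the spectrum contains $F$ as in (a).

Finally, let $z\in\Omega\setminus F$ and consider a limit text. Passing to a subsequence, we may assume that the positions of the block boundaries converge too.

If some boundary survives, the limit consists of whole blocks and possibly one or two infinite ends. These ends consist of ordinary syllables, because $n_k\to\infty$. So (∗) applies.

If no boundary survives, the limit is of one of the two kinds met in (a). In neither case is there a nonzero bounded solution at $z$. ∎

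## VIII. Conclusion and Open Questions

Place a printed page strictly inside one quadrant of the unit disk, and take its ink to be the closure of an open set. On any annulus $\rho\le|z|\le R<1$ with $\rho>0$ that contains the page, some stationary ergodic sign operator has exactly this ink and its three mirror images as its spectrum. Finite words reproduce the page to any desired accuracy. Since independent fair signs almost surely contain every finite word, the matrix of [2] has principal submatrices whose eigenvalues draw each page of that article in this way.

Several questions remain. We have not estimated how long a word must be to reach a given resolution. We have prescribed the spectrum as a set, and it would be interesting to prescribe the density of states as well. We also do not know which compact sets are limits of entire spectra, with no window imposed.

## Appendix: Congruences

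We prove Lemma 4. Congruences modulo 2 and 4 are also used in Blattner's study of nilpotent tridiagonal matrices [13].

**Modulo 4.** For $n\in\mathbb Z$, let $(p,q)^T$ be the first column of $P_+^n$. Then
$$P_+^nX^2P_+^{-n}=I+2Z_n,\qquad Z_n\equiv z\begin{pmatrix}pq&p^2\\ q^2&pq\end{pmatrix}\pmod 2 .$$
Let $V$ be the $\mathbb F_2$-span of the $Z_n$. Each element of $V$ is the reduction of some $Z$ with $I+2Z\in\Gamma$ and $Z(0)=0$.

Since $P_++P_+^{-1}=zI$, the columns $(p,q)^T$ span a module over $\mathbb F_2[z]$. It contains $(1,0)^T$ and $(z,1)^T$, so it is all of $\mathbb F_2[z]^2$. Squaring is additive modulo $2$. Hence the off-diagonal entries $(b,c)$ of the elements $\left(\begin{smallmatrix}d&b\\ c&d\end{smallmatrix}\right)$ of $V$ run over all pairs of odd polynomials.

The matrix $P_+$ preserves the form $p^2-zpq+q^2$. So every element of $V$ satisfies $b+c+zd\in\{0,z\}$, as well as $d(0)=0$. These two conditions determine $d$ from $b$ and $c$. Part (a) follows.

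**Higher powers of 2.** Let $Z,Z'$ be as above, with off-diagonal entries $(b,c)$ and $(b',c')$. Modulo $8$,
$$(I+2Z)^2\equiv I+4\big(Z+(\det Z)I\big),\qquad [I+2Z,\,I+2Z']\equiv I+4(bc'+b'c)I,$$
where the bracket is the group commutator. The squares give arbitrary odd off-diagonal entries. The commutators give arbitrary even scalars vanishing at $0$.

Thus $\Gamma$ contains an element congruent to $I+4Y$ modulo $8$, and equal to $I$ at $0$, for every checkered polynomial matrix $Y$ over $\mathbb F_2$ with $Y(0)=0$ and $\operatorname{tr}Y=0$. Repeated squaring gives $I+2^kY$ modulo $2^{k+1}$ for every $k\ge2$.

Let $\mathcal N$ be the group of checkered matrices in $SL_2(\mathbb Z[z]/(z^m))$ equal to $I$ at $0$. Let $\mathcal N(q)$ be its subgroup of matrices congruent to $I$ modulo $q$. Let $\mathcal H\subset\mathcal N$ be the subgroup of reductions of elements of $\Gamma$.

If $I+2^kY\in\mathcal N(2^k)$, the determinant forces $\operatorname{tr}Y$ to be even. So $\mathcal N(2^k)\subset\mathcal H\,\mathcal N(2^{k+1})$ for $k\ge2$, and hence
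$$\mathcal N(4)\subset\mathcal H\,\mathcal N(2^k)\qquad\text{for all }k\ge2. \tag{9}$$

**Over the integers.** Filter $\mathcal N$ by the subgroups $\mathcal N_i$ of matrices congruent to $I$ modulo $z^i$. This is a central series, and $\mathcal N_i/\mathcal N_{i+1}$ embeds in the lattice spanned by the monomials of degree $i$.

We have the Lie brackets $[e_+,e_-]=h$ and $[h,e_\pm]=\pm2e_\pm$. So every monomial of positive degree, multiplied by some power of $2$, is up to sign the leading term of an iterated commutator of the matrices $E_\pm(2z)$. Consequently $\mathcal H\mathcal N_{i+1}$ is a normal subgroup of $\mathcal H\mathcal N_i$ whose index is a power of $2$. It follows that, for some $l$, the group $\mathcal H$ contains the $2^l$-th power of every element of $\mathcal N$.

For $g\in\mathcal N(2^{l+1})$, consider the finite sum
$$\sum_{i\ge0}\binom{2^{-l}}{i}(g-I)^i .$$
The denominator of the $i$-th binomial coefficient divides $2^{(l+1)i}$, so the sum is integral. It is checkered, and its $2^l$-th power is $g$. Its determinant is a root of unity with constant term $1$, and so equals $1$. Hence $g\in\mathcal H$. Together with (9) this gives $\mathcal N(4)\subset\mathcal H$, which is part (b). ∎
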